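\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{SMCG: A Robust to Early Termination Command Governor for Linear Systems That Is Exact After Logarithmically Many Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Command Governor (CG) enforces constraints by solving a quadratic program whose size is proportional to a prediction horizon $s^\ast$. The ROTEC scheme of Hosseinzadeh, Sinopoli, Kolmanovsky and Baruah makes this computation interruptible, using a continuous-time flow designed to stay feasible and to approach the solution of a tightened problem. Each step of the discretized flow reads the whole horizon. For stable linear loops with polyhedral constraints, this paper develops a discrete-time scheme that, from a feasible start, holds a feasible command at all times and reaches the exact solution of the untightened problem within $1+6(m+1)\log_2s^\ast$ iterations, where $m$ is the number of commands. No constraint qualification is needed. For fixed dimensions and in exact arithmetic, online time and memory are sublinear in $s^\ast$ for every stable loop. They are $O(\log s^\ast)$ if the poles are real, or if a fixed delay-compensated design is sampled increasingly fast over a bounded time horizon. For deterministic algorithms built from arithmetic operations and sign tests, logarithmic time is shown to be necessary, already for real poles.
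\end{abstract}

\end{frontmatter}

\section{Introduction}
Controllers in a cyber-physical system often compete for one processor. A controller that relies on optimization may therefore be stopped before it has finished. Its design must reconcile safety, performance and schedulability: the command available at the deadline must respect the constraints, it should be close to optimal, and it must be cheap to compute.

For a Command Governor (CG), fast sampling makes this hard. A shorter sampling period leaves less time for computation, and it also increases the number $s^\ast$ of prediction steps needed to cover a transient.

\subsection{Prior Work on Robustness to Early Termination}
The starting point of this paper is ROTEC \cite{ROTEC}. It tightens the CG constraints by $1/\beta$ and runs a primal-dual flow on a modified barrier function. Theorems 1 and 2 of \cite{ROTEC} state that the flow converges exponentially to the solution $v^\dag$ of the tightened problem and never violates the original constraints. Guarantees in discrete time are left open there.

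The flow was carried over to model predictive control in \cite{REAP}. A discretization with adaptive steps is given in \cite{Amiri}. It preserves feasibility, but it can stall, and its convergence statement is asymptotic. Garone and Kolmanovsky \cite{GK} show that a CG with an inexact solver still converges in finite time if the commands pass an acceptance test and make sufficient progress near equilibrium. All these schemes evaluate every inequality of their constraint set to produce or check a new command. That set can be simplified offline \cite{GK99}, at the price of excluding some feasible commands.

\subsection{Prior Work on Optimization With Many Constraints}
For a fixed number of commands, the CG problem can be solved exactly in $O(s^\ast)$ operations \cite{Megiddo,CM}. Search trees for explicit solutions \cite{Tondel} and data structures for optimization queries \cite{Matousek} can be faster online, but their storage is at least linear in the number of nonredundant constraints.

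Adaptive subdivision is well established in semi-infinite programming. The method of \cite{FS} has feasible iterates. The closest one to ours is that of Flinth, de Gournay and Weiss \cite{Flinth}, which solves a relaxation on a grid and bisects the cells that it cannot certify. Its grids only grow, and its eventual linear rate requires nondegeneracy. Convex enclosures of trajectories have been used in control, for example in \cite{Allamaa,Arslan}.

\subsection{Proposed Solution}
We develop the Split-and-Merge Command Governor (SMCG). The predicted slack of a constraint is a sum of modes of the closed loop. Its coefficients in a Bernstein basis built from these modes certify a whole interval of prediction steps at once. SMCG splits the intervals that it cannot certify, and periodically merges neighboring intervals so that its subproblems stay small.

Several ingredients are borrowed. The bases come from the theory of Chebyshev spaces \cite{Pottmann,Bister,CMP}. Counting their sign changes is the idea behind Descartes-type root isolation \cite{ESY}. Measuring progress on the few constraints that determine the optimum follows Clarkson \cite{Clarkson}. Doubling the effort between stages is a standard way to make an algorithm interruptible \cite{RZ}. What we add is the split-and-merge iteration and its analysis.

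\subsection{Contribution}
For stable linear loops with polyhedral constraints and a feasible initial command, we strengthen the main results of \cite{ROTEC} as follows.
\begin{enumerate}
\item SMCG runs in discrete time, always holds a feasible command, and solves the untightened problem exactly within $1+6(m+1)\log_2s^\ast$ iterations, where $m$ is the number of commands. If a strictly feasible command exists, as assumed in \cite{ROTEC}, the error before termination obeys an exponential bound whose rate depends only on $m$.
\item For fixed dimensions and in exact arithmetic, online time and memory are sublinear in $s^\ast$. They are $O(\log s^\ast)$ for real poles and for the fast-sampling family of Subsection \ref{sec:example}. A single step of ROTEC costs order $s^\ast$.
\item Deterministic algorithms built from arithmetic operations and sign tests need $\Omega(\log s^\ast)$ operations, even for real poles.
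\end{enumerate}
We know of no earlier exact CG method whose online time and memory are both sublinear in $s^\ast$.

\subsection{Organization}
Sections \ref{sec:PF} and \ref{sec:CG} state the problem and recall the CG. Section \ref{sec:SMCG} constructs and analyzes SMCG. Section \ref{sec:study} gives upper and lower bounds for long horizons, and Section \ref{sec:conclusion} concludes. The Appendix proves the facts that we need about Bernstein bases.

\subsection{Notation}
The indices $k$, $s$ and $j$ count sampling instants, prediction steps and solver iterations. We write $\|v\|_Q^2=v^\top Qv$ and $\partial=d/dt$. The \emph{jet} of a function at a point is the vector of its derivatives of orders $0,\dots,n$, where $n$ is the state dimension. In operation and memory counts, $O(\cdot)$ hides constants that depend only on the dimensions $n,m,p$, unless stated otherwise.

\section{Problem Formulation}\label{sec:PF}

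\subsection{Setting}
One task on a shared processor supplies the command $v(k)\in\mathbb{R}^m$ to the prestabilized system
\begin{equation}\label{eq:system}
z(k+1)=A_cz(k)+B_cv(k),\qquad y(k)=Cz(k)+Dv(k),
\end{equation}
where $z(k)\in\mathbb{R}^n$ and $y(k)\in\mathbb{R}^p$. The state includes any delayed inputs. The task may be terminated without warning. Arithmetic operations and comparisons on real numbers are exact and, like pointer operations, have unit cost. Data computed offline count toward memory but not toward time.

\subsection{Control Requirements}
The outputs must satisfy $y_i(k)\le\bar y_i$ for all $i$ and $k$. For a constant desired reference $r$, the command should settle at the closest value that is admissible in steady state.

\subsection{Real-Time Schedulability Condition}
Under earliest-deadline-first scheduling with deadlines equal to periods, the tasks are schedulable if their utilizations sum to at most one \cite{LL}. If the other tasks leave $\varrho$ operations per second, a CG with sampling period $\Delta T$ can therefore count on $\varrho\Delta T$ operations per sample.

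\subsection{An Illustrative Example}\label{sec:example}
Let the plant $\dot x=A_ox+B_ou$ be sampled with a zero-order hold and a one-sample delay, as in \cite{ROTEC}. Fix $K_o$ such that $A_o+B_oK_o$ is Hurwitz, and compensate for the delay:
\begin{equation}\label{eq:sampled}
x(k+1)=A_dx(k)+B_du(k-1),\qquad u(k)=K_o\big(A_dx(k)+B_du(k-1)\big)+K_vv(k).
\end{equation}
Here $A_d=e^{A_o\Delta T}$, $B_d=\int_0^{\Delta T}e^{A_ot}B_o\,dt$ and $z(k)=(x(k),u(k-1))$. If the predictions cover a fixed time $T$, then $s^\ast\approx T/\Delta T$. One pass through the constraints fits into a sample only if $\Delta T$ is at least of order $\sqrt{T/\varrho}$. With faster sampling, a discretized flow is terminated before its first step is complete.

\subsection{Goal of This Paper}
We seek a solver that is safe whenever it is stopped and that finds the exact CG command without reading the whole horizon.

\section{Conventional Command Governor}\label{sec:CG}

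\begin{assumption}\label{as:schur}
The matrix $A_c$ is Schur.
\end{assumption}

Let $z_v=(I-A_c)^{-1}B_cv$, and let $C_i,D_i$ be the rows of $C,D$. For a constant command, the predicted outputs are
\[
\hat y_i(s|z,v)=\hat y_i(\infty|v)+C_iA_c^s(z-z_v),\qquad \hat y_i(\infty|v)=C_iz_v+D_iv.
\]
Given $\epsilon\in(0,1)$ and $s^\ast\ge2$, let $P=P(z)$ be the set of all $v$ such that
\begin{equation}\label{eq:P}
\hat y_i(s|z,v)\le\bar y_i\quad(0\le s\le s^\ast),\qquad \hat y_i(\infty|v)\le(1-\epsilon)\bar y_i,\qquad i=1,\dots,p.
\end{equation}
With $Q=Q^\top>0$, the conventional CG applies
\begin{equation}\label{eq:CG}
v^\ast=\arg\min_{v\in P}J(v),\qquad J(v)=\tfrac12\|v-r\|_Q^2.
\end{equation}

\begin{assumption}\label{as:horizon}
The inequalities \eqref{eq:P} imply $\hat y_i(s|z,v)\le\bar y_i$ for all $i$ and all $s\ge0$.
\end{assumption}

This is the usual choice of $s^\ast$ \cite{GT}, also made in \cite{ROTEC}. It ensures that $v\in P(z)$ implies $v\in P(A_cz+B_cv)$, and we need it only in closed loop.

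We will use the projection inequality: if $w$ minimizes $J$ over a convex set that contains $v$, then
\begin{equation}\label{eq:proj}
J(w)+\tfrac12\|v-w\|_Q^2\le J(v).
\end{equation}

\section{Proposed Solution: SMCG}\label{sec:SMCG}
We first replace groups of constraints by certificates. We then define the virtual system and prove its properties. Assumption \ref{as:schur} holds throughout, and $z$ and $r$ are fixed until Subsection \ref{sec:loop}.

\subsection{Constraint Certificates}
The inequalities of \eqref{eq:P} with $s<n$, together with the steady-state ones, are called \emph{base inequalities}. They will always be imposed directly. The remaining $S=s^\ast-n+1$ prediction steps are grouped into progressions along which no mode completes half an oscillation.

For an integer $q\ge1$, let $\theta_q\in[0,\pi]$ be the largest value of $|\mathrm{Arg}(\lambda^q)|$ over the nonzero eigenvalues $\lambda$ of $A_c$, or zero if there are none. Offline, choose $q$ with $\theta_q<\pi$ and $2q\le S$. Let $L\ge0$ be the largest integer for which $h=2^L$ satisfies
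\begin{equation}\label{eq:admissible}
h\theta_q<\pi,\qquad q(h+1)\le S.
\end{equation}
In particular, $L\le\log_2s^\ast$.

\begin{remark}
For each eigenvalue $\lambda$, at most one of $\lambda,\lambda^2,\lambda^4,\dots$ is real and negative. Hence $\theta_q<\pi$ for some $q\le2^n$, and a suitable $q$ exists whenever $S\ge2^{n+1}$. If none exists, \eqref{eq:CG} has size $O(1)$ and SMCG solves it directly in one iteration. We disregard this case below.
\end{remark}

Cover $\{n,\dots,s^\ast\}$ by $\lceil S/(q(h+1))\rceil$ possibly overlapping subsets, each consisting of $q(h+1)$ consecutive integers. Each subset is a union of $q$ progressions $\{s_0+qt:t=0,\dots,h\}$. The total number $W$ of progressions satisfies
\begin{equation}\label{eq:W}
W\le q+\frac{S}{h+1}\le3q+\frac{2S\theta_q}{\pi},
\end{equation}
because maximality of $L$ gives $2h\theta_q\ge\pi$ or $S<q(2h+1)$. A \emph{window} is a progression together with an output index $i$.

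Decompose $\mathbb{R}^n=\mathrm{ran}\,A_c^n\oplus\ker A_c^n$. Let $F$ be the principal logarithm of $A_c^q$ on the first subspace and zero on the second. It is real, and the imaginary parts of its eigenvalues lie in $[-\theta_q,\theta_q]$. The \emph{slack} of a window is
\[
\phi(t;v)=\bar y_i-\hat y_i(\infty|v)-C_iA_c^{s_0}e^{tF}(z-z_v),\qquad 0\le t\le h.
\]
It is affine in $v$. Since $s_0\ge n$, it equals $\bar y_i-\hat y_i(s_0+qt|z,v)$ at integer $t$. Let $\chi$ be the characteristic polynomial of $F$. By the Cayley--Hamilton theorem, every slack belongs to the $(n+1)$-dimensional space
\[
\mathcal U=\{\phi:\chi(\partial)\partial\phi=0\}.
\]

The next lemma is proved in the Appendix. Parts (a)--(c) are classical in substance \cite{Pottmann,Bister,CMP}.

\begin{lemma}\label{lem:bernstein}
For $0\le a<b\le h$, the space $\mathcal U$ has a unique basis $B_0,\dots,B_n$ such that $\sum_lB_l=1$ and $B_l$ vanishes to order at least $l$ at $a$ and at least $n-l$ at $b$. For $\phi=\sum_lc_lB_l$, call $c_0,\dots,c_n$ the coefficients of $\phi$ on $[a,b]$.
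\begin{enumerate}
\item[(a)] $c_0=\phi(a)$ and $c_n=\phi(b)$.
\item[(b)] Each coefficient of $\phi$ on a subinterval of $[a,b]$ is a convex combination of $c_0,\dots,c_n$.
\item[(c)] If $[0,h]$ is partitioned into intervals and $\phi\ge0$ at all their endpoints, then $\phi$ has a negative coefficient on at most $n/2$ of them.
\item[(d)] There is a constant $\Lambda\ge0$, depending only on the eigenvalues of $hF$, such that
\[
c_l\ge\min\{\phi(a),\phi(b)\}-\Lambda\Big(\frac{b-a}{h}\Big)^2M(\phi),\qquad M(\phi)=\max_{1\le\nu\le n}\ \max_{0\le t\le h}h^\nu|\phi^{(\nu)}(t)|.
\]
\end{enumerate}
\end{lemma}

For a \emph{depth} $d\in\{0,\dots,L\}$, divide $[0,h]$ in every window into $2^d$ equal intervals, called \emph{leaves}. If $d<L$, the inequalities of a leaf require all coefficients of $\phi(\cdot;v)$ on it to be nonnegative. If $d=L$, they require only $c_0\ge0$ and $c_n\ge0$. Let $P_d$ be the polyhedron defined by the base inequalities and the inequalities of all leaves. By Lemma \ref{lem:bernstein}(a),(b),
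\begin{equation}\label{eq:nested}
P_0\subseteq P_1\subseteq\dots\subseteq P_L=P.
\end{equation}

\subsection{Discrete-Time Dynamical System}
\emph{Stage $d$} minimizes $J$ over $P_d$ without listing all its inequalities. For each window it keeps an ordered list of \emph{cells} that partition $[0,h]$. A cell is an interval equipped with a binary tree: it is either a leaf or the union of two adjacent cells, its \emph{children}. Initially each list contains only $[0,h]$, with the tree of repeated halving down to depth $d$. These halves are generated only when needed. Merging two adjacent cells creates a cell that has them as its children.

A cell \emph{fails at $v$} if it is not a leaf and $\phi(\cdot;v)$ has a negative coefficient on it. One \emph{iteration} consists of the following steps.
\begin{enumerate}
\item \emph{Solve.} Minimize $J$ subject to the base inequalities, the inequalities of all listed leaves, and $\phi\ge0$ at the endpoints of all listed cells. If this is infeasible, end the stage without output. Otherwise let $w$ be the minimizer.
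\item \emph{Test.} If no listed cell fails at $w$, end the stage with output $w$.
\item \emph{Split.} Replace each listed cell that fails at $w$ by its two children.
\item \emph{Merge.} If the iteration count of this stage is a multiple of $2(m+1)$, then in every list merge the first cell with the second, the third with the fourth, and so on. An unpaired last cell is kept.
\end{enumerate}

SMCG runs the stages $d=0,1,2,4,8,\dots$ with $d<L$, and then stage $L$. It also stores a command, initially a given $\hat v_0\in P$. When a stage outputs $w$, SMCG computes the minimizer of $J$ on the segment $[\hat v_0,w]$ and stores it if this lowers the cost. We take this overwrite to be atomic. Let $\hat v_j$ be the stored command after $j$ iterations in total; it stays constant after the last stage. The trial points of Step 1 may be infeasible, but only the stored command is ever applied.

\subsection{Properties}
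The central fact is that merging keeps the lists short while undoing at most half of the guaranteed progress.

\begin{lemma}\label{lem:stage}
Stage $d$ ends after at most $\max\{1,2(m+1)d\}$ iterations. It outputs $w_d=\arg\min_{P_d}J$ if $P_d\ne\emptyset$, and has no output otherwise. No list ever has more than $2n(m+1)$ cells.
\end{lemma}

\begin{proof}
\emph{Correctness.} Every inequality in Step 1 is one of those defining $P_d$, so Step 1 solves a relaxation. Moreover,
\begin{equation}\label{eq:key}
\text{if $w$ violates an inequality of a leaf, the listed cell containing that leaf fails at $w$.}
\end{equation}
Indeed, that cell is not the leaf itself, by Step 1, and it has a negative coefficient by Lemma \ref{lem:bernstein}(b). Hence an output belongs to $P_d$ and equals $w_d$. A stage that ends without output has $P_d=\emptyset$.

\emph{Number of iterations.} For a leaf $\ell$, let $H(\ell)$ be its depth in the tree of the listed cell containing it. Initially $H(\ell)=d$. Step 3 lowers $H(\ell)$ by one if that cell fails at $w$, and leaves it unchanged otherwise. A merge step raises it by at most one. We define a potential $\Phi$ in two cases.

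Suppose that $P_d=\emptyset$. By Helly's theorem, some set of at most $m+1$ of its inequalities is inconsistent. Let $\mathcal T$ be the set of leaves contributing to this set, and put $\Phi=\sum_{\ell\in\mathcal T}H(\ell)$. Every $w$ satisfies the base inequalities, so it violates an inequality of a leaf in $\mathcal T$. By \eqref{eq:key}, each execution of Step 3 lowers $\Phi$.

Suppose that $P_d\neq\emptyset$. The constraints are affine, so the Karush--Kuhn--Tucker conditions hold at $w_d$. By Carath\'eodory's theorem for cones, $w_d$ is also the unique minimizer of $J$ subject to some set of at most $m$ of the inequalities. Let $\mathcal T$ be the set of leaves contributing to this set. For a cell $I$, define
\[
g(I)=\begin{cases}1+\max\{g(I'):I'\text{ is a child of }I\},&\text{if $I$ fails at $w_d$},\\0,&\text{otherwise}.\end{cases}
\]
Let $\bar g$ be the maximum of $g$ over the listed cells of all windows, and put $\Phi=\bar g+\sum_{\ell\in\mathcal T}H(\ell)$. Initially $\bar g\le d$, and a merge step raises $\bar g$ by at most one. By Lemma \ref{lem:bernstein}(b), if a cell does not fail at $w_d$, neither do its children. Thus Step 3 never raises $\bar g$.

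Consider an execution of Step 3 in this second case. If $w=w_d$, then $\bar g\ge1$ and all listed cells with $g\ge1$ are split, so $\bar g$ decreases. If $w\ne w_d$, then $w$ violates one of the selected inequalities, because $J(w)\le J(w_d)$. By \eqref{eq:key}, $H(\ell)$ then decreases for some $\ell\in\mathcal T$.

In both cases $\Phi$ is a nonnegative integer, initially at most $(m+1)d$. Step 3 lowers it by at least one, and a merge step raises it by at most $m+1$. Just after the $N$-th execution of Step 3 we therefore have
\[
0\le(m+1)d-N+(m+1)\Big\lfloor\frac{N-1}{2(m+1)}\Big\rfloor\le(m+1)d-\frac{N+1}{2}.
\]
So $N+1\le2(m+1)d$ whenever $N\ge1$. Every iteration that does not end the stage executes Step 3, which proves the bound.

\emph{Length of the lists.} The slack at $w$ is nonnegative at all listed endpoints. By Lemma \ref{lem:bernstein}(c), a list gains at most $n/2$ cells per iteration, hence at most $n(m+1)$ between merge steps. By induction, it has at most $2n(m+1)$ cells before each merge step and at most $n(m+1)$ after it.
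\end{proof}

We say that $v$ \emph{has margin} $\gamma\ge0$ if $v\in P$ and $\hat y_i(s|z,v)\le\bar y_i-\gamma$ for all $i$ and $n\le s\le s^\ast$. Let $M(v)$ be the maximum of $M(\phi(\cdot;v))$ over all windows. It is a convex function of $v$. Finally, put $d(j)=\lfloor j/(8(m+1))\rfloor$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:schur} hold and let $\hat v_0\in P$.
\begin{enumerate}
\item[(a)] For every $j\ge0$, we have $\hat v_j\in P$, $J(\hat v_{j+1})\le J(\hat v_j)$, and
\begin{equation}\label{eq:accept}
\|\hat v_j-r\|_Q^2\le\|\hat v_0-r\|_Q^2-\|\hat v_j-\hat v_0\|_Q^2.
\end{equation}
\item[(b)] SMCG ends with the command $v^\ast$ after at most $1+6(m+1)L\le1+6(m+1)\log_2s^\ast$ iterations.
\item[(c)] If $j\ge1$ and $v$ has margin $\Lambda M(v)4^{-d(j)}$, then $J(\hat v_j)\le J(v)$.
\item[(d)] Let $v^\circ$ have margin $\gamma>0$, and put $\alpha_j=\gamma^{-1}\Lambda\max\{M(v^\ast),M(v^\circ)\}\,4^{-d(j)}$. For every $j\ge1$ with $\alpha_j\le1$,
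\[
\tfrac12\|\hat v_j-v^\ast\|_Q^2\le J(\hat v_j)-J(v^\ast)\le\alpha_j\big(J(v^\circ)-J(v^\ast)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Every output lies in $P$ by Lemma \ref{lem:stage} and \eqref{eq:nested}. Thus each stored command is $\hat v_0$ or minimizes $J$ on a segment in $P$ that contains $\hat v_0$. Inequality \eqref{eq:accept} follows from \eqref{eq:proj}, and the cost is nonincreasing by construction.

(b) The last stage outputs $v^\ast$, which is then the stored command. The depths below $L$ sum to at most $2L$, so all depths sum to at most $3L$. Now apply Lemma \ref{lem:stage}.

(c) Let $d$ be the depth of the last stage completed within $j$ iterations. It exists because stage $0$ takes one iteration. If $d=L$, the claim is clear. Otherwise the next stage is unfinished. For $d=0$ this gives $j<1+2(m+1)$, and for $d\ge1$ it gives
\[
j<1+2(m+1)(1+2+4+\dots+2d)\le8(m+1)d.
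\]
In both cases $d\ge d(j)$. The leaves of depth $d$ have integer endpoints and length $2^{-d}h$. Lemma \ref{lem:bernstein}(d) therefore shows that $v\in P_d$. Hence $J(\hat v_j)\le J(w_d)\le J(v)$.

(d) The command $v=(1-\alpha_j)v^\ast+\alpha_jv^\circ$ has margin $\alpha_j\gamma$. By convexity of $M$, this is at least $\Lambda M(v)4^{-d(j)}$. Part (c) and convexity of $J$ give the second inequality. The first is \eqref{eq:proj}.
\end{proof}

\begin{remark}
The target $v^\dag$ of ROTEC has margin $1/\beta$. By part (c), SMCG is at least as good as $v^\dag$ once $j\ge1$ and $4^{d(j)}\ge\beta\Lambda M(v^\dag)$. Inequality \eqref{eq:accept} is the acceptance test of \cite{GK} that ROTEC applies, so no stored command is ever rejected.
\end{remark}

\begin{remark}
We do not use the strong monotonicity inequality in Lemma 1 of \cite{ROTEC}, on which the convergence proof there rests. It fails whenever a constraint is active at $v^\dag$: increasing only the multiplier of that constraint leaves its left-hand side at zero and makes its right-hand side positive.
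\end{remark}

\subsection{Computational Cost}
We use the following known result \cite{Megiddo,CM}. A strictly convex quadratic program with a fixed number of variables and $N$ linear inequalities can be solved, or found infeasible, deterministically in $O(N)$ operations. When $W$ is bounded, enumeration of active sets can replace this result.

\begin{theorem}\label{thm:cost}
For fixed $n,m,p$ and in exact arithmetic, each iteration takes $O(W)$ operations. A complete run takes $O(W\log s^\ast)$ operations and memory, including the storage of offline data.
\end{theorem}

\begin{proof}
Let $F_c$ be the companion matrix of $\chi(\partial)\partial$, so that $e^{tF_c}$ advances jets of functions in $\mathcal U$ by time $t$. Offline, store the base inequalities, the matrices $e^{2^\nu F_c}$ for $\nu=0,\dots,L$, and, for each window, the affine map from $(z,v)$ to the jet of the slack at $0$. These are $O(W+L)$ numbers.

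With each cell $[a,b]$, keep the matrix $E=e^{(b-a)F_c}$ and the jet of the slack at $a$, as an affine function of $v$. For a half of a dyadic cell, these data follow from a stored matrix and at most one product. For a merged cell, take the jet of the left child and the product of the two matrices.

The jets at $a$ of $B_0,\dots,B_n$ form an invertible matrix $X$. It solves a nonsingular linear system of fixed size that is determined by $E$ (Step 3 of the Appendix). Multiplying the jet of the slack by $X^{-1}$ gives its coefficients. Thus each cell costs $O(1)$ operations and memory.

By Lemma \ref{lem:stage}, $O(W)$ cells are listed at any time. Step 1 is therefore a program in $m$ variables with $O(W)$ inequalities. An iteration, including any initialization of a stage, takes $O(W)$ operations and creates $O(W)$ cells. Theorem \ref{thm:main}(b) gives the totals.
\end{proof}

\subsection{SMCG in Closed Loop}\label{sec:loop}
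At sampling instant $k$, SMCG starts from $\hat v_0=v(k-1)$. It completes some number $j_k\ge0$ of iterations, not known in advance, and $v(k)=\hat v_{j_k}$ is applied. The proof below follows the argument of \cite{GK}. The point is that the first iteration already makes the progress that this argument requires.

\begin{theorem}\label{thm:loop}
Let Assumptions \ref{as:schur} and \ref{as:horizon} hold, and let $v(-1)\in P(z(0))$. Then $y_i(k)\le\bar y_i$ for all $i$ and $k$, for any references and any sequence $j_k$. Suppose further that all $\bar y_i>0$, that $r$ is constant, and that $j_k\ge1$ for infinitely many $k$. Then $v(k)=r^\ast$ for all large $k$, where $r^\ast$ minimizes $J$ over $R=\{v:\hat y_i(\infty|v)\le(1-\epsilon)\bar y_i\ \forall i\}$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:main}(a) and Assumption \ref{as:horizon} give $v(k)\in P(z(k))$ by induction. This proves the first claim.

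For constant $r$, summing \eqref{eq:accept} over $k$ shows that $v(k)-v(k-1)\to0$. The error $e(k)=z(k)-z_{v(k-1)}$ satisfies $e(k+1)=A_c(e(k)+z_{v(k-1)}-z_{v(k)})$, so $e(k)\to0$.

All coefficients of a constant function equal that constant. Hence every inequality of $P_0$, other than those defining $R$, has the form $\xi^\top(z-z_v)\le\bar y_i-\hat y_i(\infty|v)$, with $\xi$ in a fixed finite set. On $R$ the right-hand side is at least $\epsilon\bar y_i>0$. So there is $\delta>0$ such that, for all large $k$, the set $P_0$ at $z(k)$ contains every $v\in R$ with $\|v-v(k-1)\|_Q\le\delta$.

Take such a $k$ with $j_k\ge1$, and put $b=\|v(k-1)-r^\ast\|_Q$. Suppose that $b>\delta$. Compare $v(k)$ with the point at distance $\delta$ from $v(k-1)$ on the segment toward $r^\ast$. Convexity and \eqref{eq:proj} give
\[
J(v(k-1))-J(v(k))\ge\frac{\delta}{b}\big(J(v(k-1))-J(r^\ast)\big)\ge\frac{\delta^2}{2}.
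\]
This can happen only finitely often. At some such $k$ we therefore have $b\le\delta$, so $r^\ast\in P_0$ and $v(k)=r^\ast$. Later commands lie in $R$ and have no larger cost, so they also equal $r^\ast$.
\end{proof}

\section{Complexity Study\textemdash Long Prediction Horizons}\label{sec:study}

\subsection{Impact of the Poles and the Sampling Period}

\begin{corollary}\label{cor:cost}
Fix $n,m,p$ and assume exact arithmetic. For a suitable offline choice of $q$, the operations and memory of a complete run of SMCG are bounded as follows.
\begin{enumerate}
\item[(a)] If $A_c$ is Schur with real eigenvalues, they are $O(\log s^\ast)$.
\item[(b)] For the family \eqref{eq:sampled} with $s^\ast\Delta T\le T$ and $T$ fixed, they are $O((1+\omega T)\log s^\ast)$ for all sufficiently small $\Delta T$. Here $\omega$ is the largest imaginary part of an eigenvalue of $A_o+B_oK_o$.
\item[(c)] For any Schur $A_c$, they are $O\big((s^\ast)^{\kappa/(\kappa+1)}\log s^\ast\big)$. Here $\kappa\le n/2$ is the number of distinct arguments in $(0,\pi)$ of eigenvalues of $A_c$.
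\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:cost}, it suffices to bound $W$. We may assume that $S$ exceeds a threshold depending only on $n$.

(a) Take $q=2$. Then $\theta_2=0$, and \eqref{eq:W} gives $W\le6$.

(b) We have $A_c=\big[\begin{smallmatrix}I\\K_o\end{smallmatrix}\big][A_d~~B_d]$. Its nonzero eigenvalues are those of
\[
A_d+B_dK_o=I+\Delta T(A_o+B_oK_o)+o(\Delta T).
\]
Thus $A_c$ is Schur for small $\Delta T$, and $\theta_1\le(\omega+o(1))\Delta T$. With $q=1$, \eqref{eq:W} gives $W\le4+2\omega T/\pi$ for small $\Delta T$.

(c) By (a), we may assume $\kappa\ge1$. Let $\vartheta_1,\dots,\vartheta_\kappa$ be the arguments, and put $N=\lceil S^{1/(\kappa+1)}\rceil$. Dirichlet's simultaneous approximation theorem gives an integer $1\le q'\le N^\kappa$ such that each $q'\vartheta_l/\pi$ is within $1/N$ of an integer. For $q=2q'$ we obtain $\theta_q\le2\pi/N$. For large $S$, both $\theta_q<\pi$ and $2q\le S$ hold. Then \eqref{eq:W} gives $W\le6N^\kappa+4S/N=O(S^{\kappa/(\kappa+1)})$.
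\end{proof}

In the example of Subsection \ref{sec:example}, with the design and $T$ fixed, the exact CG is therefore schedulable with $\Delta T$ of order $(\log\varrho)/\varrho$ as $\varrho\to\infty$. One pass through the constraints per sample requires $\Delta T$ to be at least of order $\varrho^{-1/2}$.

\subsection{A Matching Lower Bound}
Call an algorithm \emph{algebraic} if it is deterministic and uses the state only through $+,-,\times,\div$ and sign tests. It may use any amount of offline data.

\begin{theorem}\label{thm:lower}
For every integer $N\ge1$ there is a CG problem with $n=2$, $m=1$, $p=6$, real poles and $s^\ast=6N$ that satisfies Assumptions \ref{as:schur} and \ref{as:horizon} and has the following property. Every algebraic algorithm that computes $v^\ast$ makes at least $\log_3(N+1)$ sign tests for some state, even if it is given a feasible command.
\end{theorem}

\begin{proof}
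Let $\lambda=2^{-1/N}$, $A_c=\mathrm{diag}(\lambda,\lambda^2)$, $B_c=0$, $\epsilon=1/8$ and $Q=r=1$. Impose $|z_1|\le3$, $|z_2|\le3$ and $|z_1-z_2+v|\le1$. Put $f_s(z)=\lambda^sz_1-\lambda^{2s}z_2$. Under \eqref{eq:P}, we have $|v|\le7/8$, and $|f_s(z)|\le6/64<1/8$ for $s\ge6N$. So Assumption \ref{as:horizon} holds.

For $\sigma\in\{0,\dots,N\}$, let $z^\sigma=(2\lambda^\sigma,1)$. Then
\[
f_s(z^\sigma)=\lambda^{2\sigma}-(\lambda^\sigma-\lambda^s)^2\in[0,1].
\]
The maximum over $s$ is attained only at $s=\sigma$, and it is at least $1/4$. On a neighborhood of $z^\sigma$, the command $-1/2$ is therefore feasible and $v^\ast=1-f_\sigma(z)$. We give the algorithm the command $-1/2$ on all these neighborhoods.

An algorithm with at most $b$ sign tests has at most $3^b$ execution paths. On each path its output is a fixed rational function of $z$. Distinct rational functions agree only on a null set, so each of the $N+1$ distinct functions $1-f_\sigma$ is the output function of some path. Hence $3^b\ge N+1$.
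\end{proof}

\section{Conclusion}\label{sec:conclusion}
For stable linear loops with polyhedral constraints, SMCG keeps the robustness to early termination of ROTEC and replaces asymptotic convergence to a tightened solution by exact termination after logarithmically many iterations. For fixed dimensions its cost is sublinear in the horizon, and for real poles its running time has the optimal order among algebraic algorithms.

These results assume exact arithmetic. We have not analyzed rounding errors or run experiments, and for short horizons a conventional solver may well be faster. It remains open whether logarithmic time and memory can be achieved for every stable loop.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:bernstein}]
\emph{Step 1: factorization.} A real root $\mu$ of $\chi$ contributes the factor $\partial-\mu=e^{\mu t}\partial e^{-\mu t}$, where functions act by multiplication. A pair $\mu\pm\mathrm i\omega$ contributes
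\[
(\partial-\mu)^2+\omega^2=e^{\mu t}\zeta^{-1}\,\partial\,\zeta^2\,\partial\,\zeta^{-1}e^{-\mu t},\qquad \zeta(t)=\cos(\omega(t-h/2)).
\]
Since $|\omega|h<\pi$ by \eqref{eq:admissible}, $\zeta$ is positive on $[0,h]$. Hence $\chi(\partial)=\rho_0\partial\rho_1\cdots\partial\rho_n$ with smooth positive functions $\rho_\nu$.

Let $V_0$ be the constants and $V_\nu=\{\phi:\rho_\nu\phi'\in V_{\nu-1}\}$, so that $V_n=\mathcal U$. Each $V_\nu$ is the solution space of a regular linear differential equation of order $\nu+1$. In particular, no nonzero member vanishes on an interval.

\emph{Step 2: construction.} We prove two statements by induction on $\nu$, for all intervals $[a,b]\subseteq[0,h]$ at once. Sign changes are counted after deleting zeros.
\begin{enumerate}
\item[(i)] $V_\nu$ has a basis $B_0,\dots,B_\nu$ that sums to one and is nonnegative on $[a,b]$, with $B_l$ vanishing to order at least $l$ at $a$ and at least $\nu-l$ at $b$.
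\item[(ii)] Let $0\ne\phi\in V_\nu$ vanish to order at least $e_a$ at $a$ and at least $e_b$ at $b$. For any partition of $[a,b]$, list the coefficients of $\phi$ on the successive pieces in one sequence. This sequence has at most $\nu-e_a-e_b$ sign changes. In particular, $e_a+e_b\le\nu$.
\end{enumerate}
For $\nu=0$, take $B_0=1$. For $\nu\ge1$, let $\tilde B_l$ be the basis of $V_{\nu-1}$ on $[a,b]$. Following \cite{Bister}, put
\[
\delta_l=\int_a^b\frac{\tilde B_l}{\rho_\nu}>0,\qquad G_l(t)=\frac1{\delta_l}\int_a^t\frac{\tilde B_l}{\rho_\nu}\qquad(0\le l<\nu),
\]
and $G_{-1}=1$, $G_\nu=0$, $B_l=G_{l-1}-G_l$. The $B_l$ form a basis of $V_\nu$ and sum to one. They have the required zeros, because $G_l$ vanishes to order at least $l+1$ at $a$ and $1-G_l$ to order at least $\nu-l$ at $b$. If $\phi$ has coefficients $c_l$ and $\rho_\nu\phi'$ has coefficients $\tilde c_l$, then
\begin{equation}\label{eq:diff}
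c_0=\phi(a),\qquad c_\nu=\phi(b),\qquad c_{l+1}-c_l=\delta_l\tilde c_l.
\end{equation}

Statement (ii) is clear for constant $\phi$. Otherwise let $Z$ and $\tilde Z$ be the numbers of sign changes in the sequences of $\phi$ and $\rho_\nu\phi'$. By \eqref{eq:diff}, the successive differences of the first sequence are positive multiples of the entries of the second, with zeros inserted between pieces.

Select $Z+1$ entries of alternating sign from the first sequence. Adjoin its first entry if $e_a\ge1$ and its last entry if $e_b\ge1$; the adjoined entries are zero. The successive differences of the selected entries alternate strictly in sign. Each is a sum of consecutive differences of the full sequence, one of which has the same sign. With the induction hypothesis, this gives
\[
Z+\min\{e_a,1\}+\min\{e_b,1\}-1\le\tilde Z\le\nu-1-\max\{e_a-1,0\}-\max\{e_b-1,0\}.
\]
Thus $Z\le\nu-e_a-e_b$, which is (ii).

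It remains to prove nonnegativity. By (ii), the sequence of $B_l$ has no sign change for any partition. It contains the values of $B_l$ at the partition points, so $B_l$ does not change sign on $[a,b]$. We have $B_0(a)=1$. For $l\ge1$, statement (ii) for $\nu-1$ shows that $\tilde B_{l-1}$ vanishes to order exactly $l-1$ at $a$. So the nonnegative function $G_{l-1}$ vanishes there to order exactly $l$, while $G_l$ vanishes to higher order. Hence $B_l>0$ just to the right of $a$, and (i) follows.

\emph{Step 3: uniqueness and parts (a)--(c).} Take $\nu=n$. Any function in $\mathcal U$ with the zeros required of $B_l$ is a multiple of $B_l$. Otherwise a nonzero combination of the two would have $e_a+e_b\ge n+1$. The condition $\sum_lB_l=1$ fixes the multiples, which proves uniqueness. The zero conditions and the normalization are $(n+1)^2$ linear equations for the jets of the $B_l$ at $a$. This square system has a unique solution, so it is nonsingular.

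Part (a) is contained in \eqref{eq:diff}. For (b), the coefficients of $B_l$ on a subinterval have no sign change, by (ii). If one were negative, all would be nonpositive and $B_l$ would be negative somewhere. So they are nonnegative. Their sums over $l$ are the coefficients of the constant $1$, which all equal one. This proves (b).

For (c), add to $\phi$ a positive constant so small that all negative coefficients stay negative. Each piece with a negative coefficient now has positive first and last coefficients, so it contributes at least two sign changes. By (ii), there are at most $n$ in total.

\emph{Step 4: part (d).} For $\tau\in[0,1]$, let $\mathcal U_\tau$ be defined like $\mathcal U$, with $F$ replaced by $\tau hF$. Steps 1--3 apply to $\mathcal U_\tau$ on $[0,1]$. Let the columns of $X(\tau)$ be the jets at $0$ of its basis. The nonsingular system of Step 3 depends smoothly on $\tau$, so $X(\tau)^{-1}$ is smooth on $[0,1]$. It depends only on $\tau$ and the eigenvalues of $hF$. Its first column consists of ones. Its second column at $\tau=0$ is $(l/n)_{l=0}^n$, because $\mathcal U_0$ consists of the polynomials of degree at most $n$, with the ordinary Bernstein basis.

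Now put $\tau=(b-a)/h$ and $\psi(t)=\phi(a+\tau ht)$, so that $\psi\in\mathcal U_\tau$. By uniqueness of the basis, the vector $(c_l)$ equals $X(\tau)^{-1}$ times the jet of $\psi$ at $0$. Since $|\psi^{(\nu)}(0)|\le\tau^\nu M(\phi)$ for $1\le\nu\le n$, we obtain
\[
\Big|c_l-\phi(a)-\frac ln\psi'(0)\Big|\le\frac\Lambda2\tau^2M(\phi)
\]
for a constant $\Lambda$ depending only on the eigenvalues of $hF$. Use the case $l=n$, where $c_n=\phi(b)$, to eliminate $\psi'(0)$. This gives
\[
\Big|c_l-\Big(1-\frac ln\Big)\phi(a)-\frac ln\phi(b)\Big|\le\Lambda\tau^2M(\phi),
\]
which implies (d).
\end{proof}

\end{document}
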